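\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mdet}{M_{\mathrm{det}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

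\title{\LARGE \bf Disturbance margins govern the number of random samples needed for provably invariant sets under conservative Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive invariant (PI) sets of an unmodeled system can be certified from sampled transitions and a Lipschitz bound. This paper determines how many samples this takes for each individual system. The samples are noiseless, independent and roughly uniform over an $n$-dimensional constraint set, and the known Lipschitz bound strictly exceeds the true constant. We prove that, outside small balls about the samples, the largest set that any method can certify from $M$ samples lies, with high probability, between two maximal robust PI sets with disturbance bounds $M^{-1/n+o(1)}$. Hence a deterministic guarantee takes $\epsilon_\infty^{-n+o(1)}$ samples, where $\epsilon_\infty$ is the least peak norm of a disturbance sequence that causes a constraint violation. An existing tree algorithm attains this exponent on every such system, and the correction factors on both sides are of optimal form. If the returned set may fail to be PI with a small fixed probability, the best method for a given system instead needs $\Theta(\epsilon_n^{-n})$ samples, where $\epsilon_n$ is the least $n$-norm of such a sequence.
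\end{abstract}

\section{Introduction}

A trajectory that starts in a positive invariant (PI) set never leaves it, so a PI subset of the state constraints proves safety for all time. Given a model, the maximal PI set and its robust counterparts are described by the classical geometric recursion \cite{gilbert,blanchini}. Without a model, they must be approximated from sampled transitions.

Data driven methods differ in what they promise. Some bound the volume of the error or the fraction of states at which invariance fails \cite{korda,wang}. Strong, Kashani, Danielson and Bridgeman use a Lipschitz bound and a tree of hypercubes to return a set that is PI with certainty, first from chosen samples \cite{strongA} and then from pre-collected ones \cite{strongB}. When a convex contractive set exists, they show that on the order of $\tau^{-n}\ln(1/\tau)$ uniform samples suffice, with $\tau$ set by the contraction rate. They also observe that their algorithm might succeed with far fewer samples than this bound. This leaves three questions. Are some systems much easier than a covering argument suggests? Could another method extract much more from the same data? What does certainty cost, compared with high confidence?

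The lower bounds that we know of in this area concern worst cases. Korda \cite{korda} leaves open both matching lower bounds for his method and whether special systems avoid exponential dependence on dimension. Dietrich et al.\ \cite{dietrich} use a Lipschitz bump to show that de-randomizing a reachability guarantee can take exponentially many samples. Liu et al.\ \cite{liu} prove minimax bounds for finite-horizon reachable sets. Such results exhibit a hard system, but do not say whether a given system is hard. Bounds for each instance are known in certified Lipschitz optimization with chosen queries \cite{bachoc,zhao}. We borrow that viewpoint, together with its assumption of a gap between the true and the known Lipschitz constants.

Under that assumption, and for independent and roughly uniform samples, this paper answers the three questions. Consider the additive disturbance sequences that drive the system from a given initial set out of the constraints. Let $\epsilon_\infty$ and $\epsilon_n$ be the infima of their peak norms and their $n$-norms. For \emph{every} system, the number of samples needed to return a PI set containing the initial set is
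\begin{align*}
&\epsilon_\infty^{-n+o(1)} &&\text{with certainty (Theorem~\ref{thm:det})},\\
&\Theta(\epsilon_n^{-n}) &&\text{with small fixed risk (Theorem~\ref{thm:conf})}.
\end{align*}
The first exponent is attained by the algorithm of \cite{strongB}, with no convexity or contractivity. The second bound is attained by a method tailored to the system. Theorem~\ref{thm:sandwich} locates the whole certifiable set, which gives the best convergence rate in volume. Theorem~\ref{thm:sharp} shows that the $o(1)$ cannot be removed.

The main step is the lower bound under certainty. The usual argument alters the system along an escaping trajectory that the samples miss. It gives only $\epsilon_n^{-n}$, because with more samples a slow escape passes close to many of them. We show instead that blocking an escape requires a linked cluster of samples that resolves every intermediate scale. Random data rarely contain such a cluster.

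\subsection*{Notation and Preliminaries}
The integers from $i$ to $j$ are denoted $\mathbb{Z}_i^j$. Vectors are bold, $x_1$ is the first entry of $\x$, and $\e$ is the first unit vector. Distances and Lipschitz constants refer to the max norm $\norm{\cdot}$, with closed balls $B_r(\x)$. The Minkowski sum is $\oplus$. A set $\Zcal$ is a $\tau$-net of $\Xcal$ if $\dist(\x,\Zcal)\le\tau$ on $\Xcal$. Asymptotic notation holds $n$ and the constants $\ell,L,a,b$ below fixed.

We use Vitali's covering lemma \cite{evans}: a family of closed balls with positive, uniformly bounded radii has a countable disjoint subfamily whose five-fold enlargements cover the union of the family.

\section{Problem Statement}

Let $\Xcal\subseteq[-1,1]^n$ be a compact constraint set, and let
\begin{equation}\label{eq:sys}
\x^+=T(\x),\qquad T:\Xcal\to\mathbb{R}^n .
\end{equation}
The data are $\Dcal=\{\x_j,T(\x_j)\}_{j=1}^M$ with $M\ge1$, and $\Zcal=\{\x_j\}_{j=1}^M\subseteq\Xcal$ is the set of samples.

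\begin{assumption}\label{as:lip}
$T$ is $\ell$-Lipschitz, and the known bound is $L>\ell>0$. Write $\gamma=L-\ell$.
\end{assumption}

\begin{assumption}\label{as:samp}
The $\x_j$ are independent with a common law $\mu$ on $\Xcal$. There are $a,b>0$ such that $\mu(B_r(\x))\ge(ar)^n$ for $\x\in\Xcal$ and $r\le2$, and $\mu(B_r(\x))\le(br)^n$ for all $\x$ and $r$.
\end{assumption}

Necessarily $b\ge1$. The uniform law on $[-1,1]^n$ has $a=\frac12$ and $b=1$.

\subsection{Robust invariance and disturbance margins}

\begin{definition}[Robust PI set \cite{blanchini}]
A set $\Scal\subseteq\Xcal$ is $\epsilon$-robust if $T(\Scal)\oplus B_\epsilon(0)\subseteq\Scal$, and PI if it is $0$-robust. The largest $\epsilon$-robust set is denoted $\Ocal_\epsilon$.
\end{definition}

\begin{definition}[Escapes and margins]
An escape from $\y_0\in\Xcal$ is a sequence $\y_0,\dots,\y_K$ whose last term, and no other, lies outside $\Xcal$. Its disturbances are $\w_k=\y_{k+1}-T(\y_k)$. The margins of a nonempty compact set $\Xcal_0\subseteq\Xcal$ are
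\[
\epsilon_\infty=\inf\max_k\norm{\w_k},\qquad
\epsilon_n=\inf\Big(\sum_k\norm{\w_k}^n\Big)^{1/n},
\]
with infima over all escapes from points of $\Xcal_0$.
\end{definition}

The set $\Ocal_\epsilon$ is compact and consists of the states having no escape with $\max_k\norm{\w_k}\le\epsilon$. Thus $\Xcal_0\subseteq\Ocal_\epsilon$ holds for $\epsilon<\epsilon_\infty$ and fails for $\epsilon>\epsilon_\infty$. Also, $\epsilon_\infty\le\epsilon_n\le1$. The first margin is analogous to the intensity of an attractor \cite{meyer}, and $\epsilon_n^n$ to a quasipotential \cite{freidlin}.

\subsection{Data driven guarantees of invariance}

The next definition follows the informativity approach \cite{waarde}.

\begin{definition}[Certified set]
A map $T':\Xcal\to\mathbb{R}^n$ is consistent if it is $L$-Lipschitz and equals $T$ on $\Zcal$. A subset of $\Xcal$ is certified if it is PI for every consistent map.
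\end{definition}

Unions and closures of certified sets are certified. Hence there is a largest certified set $\Ccal$, and it is compact.

A \emph{method} maps the data, and possibly independent random numbers, to a subset of $\Xcal$. Events concerning its output are assumed measurable. No limit is placed on computation or on the shape of the output.

\begin{definition}[Sample complexity]
A method is \emph{sound} if, for every $L$-Lipschitz system generating the data, its output is always PI for that system. It is \emph{$\delta$-sound} if, for every such system, the output is PI with probability at least $1-\delta$. Given $T$ and $\Xcal_0$, let $\Mdet$ be the least $M$ for which some sound method returns a superset of $\Xcal_0$ with probability at least $\frac12$ on data from $T$. Define $M_\delta$ likewise with $\delta$-sound methods. Either number may be infinite.
\end{definition}

All consistent maps generate the same data, so a sound method always returns a subset of $\Ccal$. The method in this definition may be designed for the particular $T$. Our lower bounds therefore hold even for a designer who has guessed the model exactly.

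\section{Sets That a Data Set Can Certify}

This section bounds $\Ccal$ from both sides for an arbitrary data set. No randomness is involved.

\subsection{Tree algorithm}

Algorithm~\ref{alg:tree} restates the algorithm of \cite{strongB}. The candidate set is intersected with $\Xcal$ so that $\Xcal$ need not be a hypercube.

\begin{algorithm}
\caption{Tree algorithm of \cite{strongB}, threshold $\tau>0$}\label{alg:tree}
\begin{algorithmic}[1]
\State Start with one leaf, a hypercube containing $\Xcal$. At all times, $\hat\Scal$ is the part of $\Xcal$ covered by the current leaves.
\Repeat
\For{each leaf $B_{\hat r}(\hat\x)$}
\State Let $\z$ be a sample nearest to $\hat\x$
\State $r\gets\hat r+\norm{\hat\x-\z}$, \ $B^+\gets B_{Lr}(T(\z))$
\If{$B^+\subseteq\hat\Scal$} keep the leaf
\ElsIf{$B^+\cap\hat\Scal=\emptyset$ or $\hat r<2\tau$} delete it
\Else{} split it into $2^n$ leaves of radius $\hat r/2$
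\EndIf
\EndFor
\Until{a full pass keeps every leaf}
\State \Return $\Tcal\gets\hat\Scal$
\end{algorithmic}
\end{algorithm}

The first claim below is from \cite{strongB}. The second adapts a robust completeness argument known for model-based subdivision \cite{li}.

\begin{lemma}\label{lem:tree}
Under Assumption~\ref{as:lip}, Algorithm~\ref{alg:tree} terminates and $\Tcal$ is certified. If $\Zcal$ is a $\tau$-net of $\Xcal$, then $\Ocal_{10L\tau}\subseteq\Tcal$.
\end{lemma}
\begin{proof}
Only finitely many leaves can be created. Each consistent map sends the part of $\Xcal$ in a leaf into that leaf's $B^+$. At termination every $B^+$ lies in $\Tcal$, so $\Tcal$ is certified.

Let $\Ocal=\Ocal_{10L\tau}$ and suppose $\Ocal\subseteq\hat\Scal$, as is true initially. If a leaf contains $\x\in\Ocal$, then $T(\x)\in B^+\cap\hat\Scal$. If also $\hat r<2\tau$, then $r\le2\hat r+\tau\le5\tau$, so $B^+\subseteq B_{2Lr}(T(\x))\subseteq\Ocal\subseteq\hat\Scal$. The leaf is therefore not deleted.
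\end{proof}

\subsection{A limit for every sound method}

Throughout this subsection Assumption~\ref{as:lip} holds. Define the depth of a point in $\Ccal$, and the depth of its successor, by
\[
d(\y)=\dist(\y,\mathbb{R}^n\setminus\Ccal),\qquad g(\y)=d(T(\y)).
\]
They are $1$-Lipschitz on $\mathbb{R}^n$ and $\ell$-Lipschitz on $\Xcal$, respectively. Two kinds of consistent maps give lower bounds on $g$.

\begin{lemma}\label{lem:perturb}
Let $\x\in\Ccal$, let $\z$ be a nearest sample, and put $r=\norm{\x-\z}$ and $A=e^{2\ell/\gamma}$. Then:

(i) $g(\x)\ge\gamma r$.

(ii) If no sample $\z'$ satisfies $r/A<\norm{\z'-\z}<Ar$, then $g(\z)\ge\gamma r/2$.
\end{lemma}
\begin{proof}
We may assume $r>0$. The function $\phi(\y)=\max\{0,1-\norm{\y-\x}/r\}$ is $1/r$-Lipschitz, vanishes on $\Zcal$, and equals $1$ at $\x$. For $\norm{\bv}\le\gamma r$, the map $T+\phi\bv$ is consistent. Hence $T(\x)+\bv\in\Ccal$, which proves (i).

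For (ii), let $\chi(t)=\min\{1,|\ln(t/r)|/\ln A\}$ with $\chi(0)=1$, and set
\[
G(\y)=T(\z)+\chi(\norm{\y-\z})\,(T(\y)-T(\z)).
\]
Then $G(\x)=T(\z)$, and $G=T$ on $\Zcal$ by hypothesis. Take $\y_1,\y_2\in\Xcal$ with $t_i=\norm{\y_i-\z}$ and $t_1\le t_2$. We have
\begin{align*}
G(\y_2)-G(\y_1)={}&\chi(t_2)\,(T(\y_2)-T(\y_1))\\
&+(\chi(t_2)-\chi(t_1))\,(T(\y_1)-T(\z)).
\end{align*}
The last term vanishes if $t_1=0$. Otherwise its norm is at most $\ell t_1\ln(t_2/t_1)/\ln A\le\frac\gamma2(t_2-t_1)$. So $G$ is $(\ell+\frac\gamma2)$-Lipschitz, and $G+\phi\bv$ is consistent for $\norm{\bv}\le\gamma r/2$. Evaluating at $\x$ gives $T(\z)+\bv\in\Ccal$.
\end{proof}

Set $\beta=2+\ell/2$ and
\begin{align*}
\kappa&=\max\{4A,\ 8/\gamma,\ \beta L/\gamma,\ 1+(1+A)\beta/\gamma\},\\
\Lambda&=3\kappa^2 .
\end{align*}
These constants depend only on $\ell$ and $L$. Since $\kappa\ge\beta$, we have $(\ell+1)\kappa+1\le\Lambda$.

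A \emph{witness at scale $s$} is either one sample $\z$ with $g(\z)\in[s/\kappa,\kappa s]$, or a pair of samples whose distance lies in $[s/\kappa,\kappa s]$. A witness must be present wherever depth fails to grow.

\begin{lemma}\label{lem:witness}
If $d(\y)\ge s>0$ and $g(\y)\le2s$, then $B_{\kappa s}(\y)$ contains a witness at scale $s$.
\end{lemma}
\begin{proof}
Both points $\y\pm\frac s2\e$ lie in $\Ccal$. If each is within $s/4$ of a sample, these two samples lie in $B_s(\y)$ and their distance is in $[s/2,3s/2]$. They form a witness.

Otherwise one of the two points, $\x$, has its nearest sample $\z$ at a distance $r>s/4$. Since $g(\x)\le\beta s$, Lemma~\ref{lem:perturb}(i) gives $r\le\beta s/\gamma$. Hence $g(\z)\le\beta s+\ell r\le\beta Ls/\gamma$. By Lemma~\ref{lem:perturb}(ii), either $g(\z)\ge\gamma s/8$, or some sample $\z'$ satisfies
\[
s/(4A)<\norm{\z'-\z}<A\beta s/\gamma .
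\]
Thus $\z$ or $\{\z,\z'\}$ is a witness. It lies within $s/2+(1+A)r\le\kappa s$ of $\y$.
\end{proof}

Witnesses found along one trajectory are linked in the following graph, which can be computed from $\Dcal$.

\begin{definition}[Cluster]
For $R>0$, draw an arc from $\z\in\Zcal$ to $\z'\in\Zcal$ if $\z'\in B_R(\z)\cup B_R(T(\z))$. The $R$-cluster of $\z$ is the set of samples reachable from $\z$, including $\z$.
\end{definition}

\begin{theorem}\label{thm:structure}
Let Assumption~\ref{as:lip} hold. If every $R$-cluster has at most $J$ samples, then
\[
\Ccal\subseteq\Ocal_\epsilon\cup\bigl(\Zcal\oplus B_R(0)\bigr),\qquad\epsilon=R\Lambda^{-2J}.
\]
\end{theorem}
\begin{proof}
Let $s_m=R\Lambda^{-m}$ for $m\in\mathbb{Z}_1^{2J}$, so that $\epsilon=s_{2J}$. Take $\y_0\in\Ccal$ with $\dist(\y_0,\Zcal)>R$. Suppose it has an escape $\y_0,\dots,\y_K$ with all $\norm{\w_k}\le\epsilon$. Then
\begin{equation}\label{eq:step}
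g(\y_k)\le d(\y_{k+1})+\epsilon,\qquad k\in\mathbb{Z}_0^{K-1}.
\end{equation}
Lemma~\ref{lem:perturb}(i) gives $g(\y_0)\ge\gamma R\ge2s_1$, so $d(\y_1)\ge s_1$. On the other hand, $d(\y_K)=0$. Let $k_2$ be the first positive index with $d(\y_{k_2})<\epsilon$, and let $k_1$ be the last index before $k_2$ with $d(\y_{k_1})\ge s_1$. Put $I=\mathbb{Z}_{k_1}^{k_2-1}$.

\emph{The descent stays near one cluster.} For $k\in I$ we have $\y_k\in\Ccal$ and $d(\y_{k+1})<s_1$. By \eqref{eq:step}, $g(\y_k)\le2s_1$. By Lemma~\ref{lem:perturb}(i), some sample $\z_k$ lies within $2s_1/\gamma\le\kappa s_1$ of $\y_k$. If $k,k+1\in I$, then
\[
\norm{\z_{k+1}-T(\z_k)}\le\kappa s_1+\epsilon+\ell\kappa s_1\le R .
\]
Also, every sample in $B_{\kappa s_1}(\y_k)$ is within $2\kappa s_1\le R$ of $\z_k$. So all samples in $\bigcup_{k\in I}B_{\kappa s_1}(\y_k)$ belong to the cluster of $\z_{k_1}$.

\emph{This cluster has a witness at every scale.} Fix $m\in\mathbb{Z}_1^{2J}$. Since $d(\y_{k_1})\ge s_m>d(\y_{k_2})$, some $k\in I$ has $d(\y_k)\ge s_m>d(\y_{k+1})$. Then $g(\y_k)\le2s_m$ by \eqref{eq:step}. Lemma~\ref{lem:witness} gives a witness at scale $s_m$ in the cluster. Choose one for each $m$.

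\emph{There are too many witnesses.} By the choice of $\Lambda$,
\begin{equation}\label{eq:lacunary}
\sum_{m'>m}\kappa s_{m'}\le\frac{\kappa s_m}{\Lambda-1}<\frac{s_m}{\kappa}.
\end{equation}
So the intervals $[s_m/\kappa,\kappa s_m]$ are disjoint, and the $2J$ witnesses are distinct. At most $J$ of them are single samples. View the pairs as edges on the cluster. They contain no cycle, because by \eqref{eq:lacunary} its longest edge would be longer than all its other edges together. Hence there are at most $J-1$ pairs. This gives $2J\le2J-1$, a contradiction. Therefore $\y_0\in\Ocal_\epsilon$.
\end{proof}

\section{Sample Bounds}

We now apply Lemma~\ref{lem:tree} and Theorem~\ref{thm:structure} to random data. Slightly above the scale $M^{-1/n}$ the samples form a net. Slightly below it, all clusters are small.

\subsection{Coverage and clusters}

The proof below uses standard covering and tree counting arguments; compare \cite[Lemma 3]{korda} and \cite{penrose}.

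\begin{lemma}\label{lem:random}
Let Assumption~\ref{as:samp} hold.

(i) With probability at least $1-1/M$, $\Zcal$ is a $\tau$-net of $\Xcal$ for
\begin{equation}\label{eq:tau}
\tau=\frac4a\Big(\frac{1+\ln M}{M}\Big)^{1/n}.
\end{equation}

(ii) For every $T$, $R>0$ and integer $J\ge1$, the probability that some $R$-cluster has more than $J$ samples is at most $M\,(8M(bR)^n)^J$.
\end{lemma}
\begin{proof}
(i) Put $r=\tau/2$. The claim is trivial if $r>2$. Otherwise take a maximal subset of $\Xcal$ with pairwise distances above $r$. It is an $r$-net. It has at most $(ar/2)^{-n}\le M$ points, since the balls of radius $r/2$ about them are disjoint. Each of its points has no sample within distance $r$ with probability at most $e^{-M(ar)^n}\le M^{-2}$. A union bound proves (i).

(ii) Such a cluster contains a tree on $J+1$ distinct samples with all arcs directed away from the root. There are at most $4^J$ ordered rooted trees with $J$ edges, and at most $M^{J+1}$ ways to label one with distinct sample indices. Reveal the samples from the root outward. Each new sample must fall in two balls determined by its parent, whose union has measure at most $2(bR)^n$. Multiplying these bounds proves (ii).
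\end{proof}

\subsection{Sample bounds for deterministic guarantees}

Define $C=\ln(8\Lambda^4)$, which depends only on $\ell$ and $L$. With $\tau$ from \eqref{eq:tau}, set
\begin{align*}
t&=\sqrt{(\ln M)/n}, & \theta&=e^{-nt},\\
\overline\epsilon&=10L\tau, & \underline\epsilon&=b^{-1}M^{-1/n}e^{-C(1+t)} .
\end{align*}
As $M\to\infty$, $\theta\to0$ and both $\overline\epsilon$ and $\underline\epsilon$ are $M^{-1/n+o(1)}$.

\begin{theorem}\label{thm:sandwich}
Let Assumptions~\ref{as:lip} and \ref{as:samp} hold, and run Algorithm~\ref{alg:tree} with threshold \eqref{eq:tau}.

(i) With probability at least $1-1/M$, $\ \Ocal_{\overline\epsilon}\subseteq\Tcal\subseteq\Ccal$.

(ii) With probability at least $1-\theta$, $\ \Ccal\subseteq\Ocal_{\underline\epsilon}\cup\Ncal$. Here $\Ncal$ is a union of balls about the samples, and any fixed state lies in $\Ncal$ with probability at most $\theta$.
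\end{theorem}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:tree} and \ref{lem:random}(i).

For (ii), take $R=M^{-1/n}e^{-t}/(8b)$, $J=\lceil t\rceil+1$ and $\Ncal=\Zcal\oplus B_R(0)$. Then $8M(bR)^n\le\theta$. In particular, a fixed state lies in $\Ncal$ with probability at most $\theta$. By Lemma~\ref{lem:random}(ii), some cluster has more than $J$ samples with probability at most
\[
M\theta^J\le e^{nt^2}e^{-nt(t+1)}=\theta .
\]
Otherwise Theorem~\ref{thm:structure} applies, and $R\Lambda^{-2J}\ge R\Lambda^{-2t-4}\ge\underline\epsilon$.
\end{proof}

Multiplying $M$ by a factor $e^{O(\sqrt{\ln M})}$ brings $\overline\epsilon$ below the original $\underline\epsilon$. With that many samples, Algorithm~\ref{alg:tree} recovers, with high probability, everything outside $\Ncal$ that any sound method could return from $M$ samples.

The exceptional set $\Ncal$ has little effect on volume. Let $V(\epsilon)=\vol(\Ocal_0\setminus\Ocal_\epsilon)$ be the volume of the maximal PI set that is lost to disturbances of size $\epsilon$.

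\begin{corollary}\label{cor:volume}
In the setting of Theorem~\ref{thm:sandwich}, with probability at least $1-1/M-3\theta$,
\[
\tfrac12V(\underline\epsilon)\le\vol(\Ocal_0\setminus\Ccal)\le\vol(\Ocal_0\setminus\Tcal)\le V(\overline\epsilon).
\]
\end{corollary}
\begin{proof}
By Fubini's theorem, $\Ncal\cap(\Ocal_0\setminus\Ocal_{\underline\epsilon})$ has expected volume at most $\theta V(\underline\epsilon)$. By Markov's inequality, this volume exceeds $\frac12V(\underline\epsilon)$ with probability at most $2\theta$. Combine this with Theorem~\ref{thm:sandwich}.
\end{proof}

Thus some sound method has a volume error tending to zero in probability if and only if $V(\epsilon)\to0$ as $\epsilon\to0$. If $V(\epsilon)=\epsilon^{\alpha+o(1)}$, the best possible error is $M^{-\alpha/n+o(1)}$, and Algorithm~\ref{alg:tree} achieves it.

\begin{theorem}\label{thm:det}
Let Assumptions~\ref{as:lip} and \ref{as:samp} hold. If $\epsilon_\infty=0$, then $\Mdet=\infty$. Otherwise,
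\begin{align}
\Mdet&\ge\tfrac18\,(b\epsilon_\infty)^{-n}\,e^{-Cn\left(1+\sqrt{\ln(1/\epsilon_\infty)}\right)},\label{eq:low}\\
\Mdet&\le C_1\,\epsilon_\infty^{-n}\ln(2/\epsilon_\infty),\label{eq:up}
\end{align}
where $C_1$ depends only on $n$, $L$ and $a$. Algorithm~\ref{alg:tree} achieves \eqref{eq:up}.
\end{theorem}
\begin{proof}
For a suitable $C_1$, some $M\ge2$ below the bound in \eqref{eq:up} has $\overline\epsilon<\epsilon_\infty$. Then $\Xcal_0\subseteq\Ocal_{\overline\epsilon}$, and Theorem~\ref{thm:sandwich}(i) proves \eqref{eq:up}.

Now let $\Mdet<\infty$ and take $M=8\Mdet$. Extra samples can be ignored, so some sound method succeeds with probability at least $\frac12$. Also $2\theta\le2e^{-\sqrt{\ln8}}<\frac12$. If $\underline\epsilon>\epsilon_\infty$, fix a point of $\Xcal_0\setminus\Ocal_{\underline\epsilon}$. By Theorem~\ref{thm:sandwich}(ii), it lies in $\Ccal$ with probability at most $2\theta$, a contradiction. Hence $\epsilon_\infty\ge\underline\epsilon>0$, that is,
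\[
M\ge(b\epsilon_\infty)^{-n}e^{-Cn(1+t)} .
\]
If $t^2\le\ln(1/\epsilon_\infty)$, this gives \eqref{eq:low}. If not, then $M>\epsilon_\infty^{-n}$, which also gives \eqref{eq:low}.
\end{proof}

Because $C$ does not depend on $n$, the bound \eqref{eq:low} is exponential in the dimension once the margin is below a threshold depending only on $\ell$, $L$ and $b$. This includes linear, sparse and symmetric systems. Such structure can lower the exponent only if it is assumed in advance.

\subsection{Sharpness}

Neither correction factor in Theorem~\ref{thm:det} can be improved, apart from constants.

\begin{theorem}\label{thm:sharp}
Let $\mu$ be uniform on $\Xcal=[-1,1]^n$ and let $1<\ell<L$. There is $c>0$ such that, for all small $\epsilon$, each of the following holds for some $\ell$-Lipschitz $T$ and some $\Xcal_0$ with $\epsilon_\infty=\epsilon$:

(i) $\Mdet\le\epsilon^{-n}e^{-c\sqrt{\ln(1/\epsilon)}}$;

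(ii) $\Mdet\ge c\,\epsilon^{-n}\ln(1/\epsilon)$.
\end{theorem}
\begin{proof}
(i) We place many weak barriers in series, so that it suffices to certify one. Let $\sigma=\min\{\ell-1,\frac12\}$, $\Delta=\sqrt\epsilon$, $\Xcal_0=\{0\}$, and $T(\x)=f(x_1)\e$, where
\[
f(\xi)=\max\{0,\ \xi+\sigma\dist(\xi,\Delta\mathbb{Z})-\epsilon\}.
\]
The function $f$ is nondecreasing and $\ell$-Lipschitz. The box $[-\epsilon,\Delta]\times[-\epsilon,\epsilon]^{n-1}$ is $\epsilon$-robust, while any constant disturbance $\epsilon'\e$ with $\epsilon'>\epsilon$ produces an escape. So $\epsilon_\infty=\epsilon$.

For $p\in\Delta\mathbb{Z}\cap[\frac14,\frac12]$, consider the truncated cone
\[
\Scal_p=\{\x\in\Xcal\mid\norm{\x-p\e}=p-x_1\},
\]
which contains $0$. For $\x\in\Scal_p$ and $u=p-x_1\le\frac32$,
\[
p-f(x_1)\ge\min\{\tfrac14,\tfrac u2+\epsilon\}\ge(u+\epsilon)/8 .
\]
Hence $B_{(u+\epsilon)/16}(T(\x))\subseteq\Scal_p$. A consistent map differs from $T$ at $\x$ by at most $2L\dist(\x,\Zcal)$. So $\Scal_p$ is certified if
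\begin{equation}\label{eq:graded}
\dist(\x,\Zcal)\le\frac{\norm{\x-p\e}+\epsilon}{32L}\quad\text{for all }\x\in\Xcal .
\end{equation}

Let $k=\lfloor c_0\sqrt{\ln(1/\epsilon)}\rfloor$, with $c_0$ chosen below. Take independent uniform Poisson processes $\Pi_0,\dots,\Pi_{2k+1}$ on $\Xcal$, each with $\nu=(2^k\epsilon)^{-n}$ expected points, and let $\Zcal$ be their union. For $i\in\mathbb{Z}_0^{2k}$, divide $Q_i=B_{2^i\epsilon}(p\e)$ into $m^n$ equal cubes, where $m=\lceil128L\rceil$. Let $E_p$ be the event that $\Pi_i$ meets every cube of $Q_i$, for every such $i$.

On $E_p$, the inequality in \eqref{eq:graded} holds throughout $Q_{2k}$. Indeed, if $i$ is least with $\x\in Q_i$, then $\norm{\x-p\e}+\epsilon\ge2^{i-1}\epsilon$ and $\dist(\x,\Zcal)\le2^{i+1}\epsilon/m$.

Each cube expects at least $(2^km)^{-n}$ points, so
\[
\Pr(E_p)\ge\big(\tfrac12(2^km)^{-n}\big)^{(2k+1)m^n}\ge e^{-C_2k^2},
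\]
where $C_2$ depends only on $n$ and $L$. With $c_0=(4C_2)^{-1/2}$, this is at least $\epsilon^{1/4}$. For small $\epsilon$ there are at least $\epsilon^{-1/2}/5$ values of $p$, and their sets $Q_{2k}$ are disjoint subsets of $\Xcal$. The events $E_p$ are then independent, and one of them occurs with probability tending to $1$.

Next, divide $\Xcal$ into equal cubes with side between $4^k\epsilon/(64L)$ and $4^k\epsilon/(32L)$. For small $\epsilon$ there are at most $\epsilon^{-n}$ of them. Each expects at least $(2^k/(128L))^n$ points of $\Pi_{2k+1}$, which grows faster than $\ln(1/\epsilon)$. So all are occupied with probability tending to $1$. This gives the inequality in \eqref{eq:graded} outside $Q_{2k}$, for every $p$.

Finally, $\Zcal$ consists of a Poisson number of independent uniform points. That number is at most $(4k+4)\nu$ with probability tending to $1$, and adding points preserves \eqref{eq:graded}. Hence $\Mdet\le\lceil(4k+4)2^{-kn}\epsilon^{-n}\rceil$, which proves (i).

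(ii) Let $T\equiv(1-\epsilon)\e$ and $\Xcal_0=\Xcal$, so $\epsilon_\infty=\epsilon$. If $\Ccal=\Xcal$, then $g\equiv\epsilon$, and $\Zcal$ is an $(\epsilon/\gamma)$-net by Lemma~\ref{lem:perturb}(i). It then meets every cell of a division of $\Xcal$ into equal cubes with side between $3\epsilon/\gamma$ and $6\epsilon/\gamma$. The coupon collector bound gives (ii).
\end{proof}

\subsection{Sample bounds for guarantees with confidence}

A $\delta$-sound method still claims exact invariance, but the claim may be false with probability $\delta$. This relaxation changes the relevant margin from $\epsilon_\infty$ to $\epsilon_n$.

\begin{theorem}\label{thm:conf}
Let Assumptions~\ref{as:lip} and \ref{as:samp} hold, and let $0<\delta\le\frac18(\gamma/(49L))^n$. Then
\[
\frac14\Big(\frac{\gamma}{8b\,\epsilon_n}\Big)^n\le M_\delta\le\Big\lceil\frac1\delta\Big(\frac{14L}{a\,\epsilon_n}\Big)^n\Big\rceil ,
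\]
with $M_\delta=\infty$ if $\epsilon_n=0$. The upper bound holds for all $\delta\in(0,1)$ and is attained by a method that depends on $T$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Assume $\epsilon_n>0$. Let $W(\y)$ be the infimum of $\sum_k\norm{\y_{k+1}-T(\y_k)}^n$ over finite sequences that start in $\Xcal_0$, end at $\y$, and lie in $\Xcal$ before their last term. Then $W=0$ on $\Xcal_0$, $W\ge\epsilon_n^n$ outside $\Xcal$, and
\begin{equation}\label{eq:W}
W(\y)\le W(\x)+\norm{\y-T(\x)}^n,\qquad\x\in\Xcal .
\end{equation}
The method returns $\emptyset$ if some data pair disagrees with $T$. Otherwise it draws $v$ uniformly from $(0,\epsilon_n^n)$ and returns $\{W\le v\}\subseteq\Xcal$. On data from $T$, the output always contains $\Xcal_0$.

Now let the data come from any $L$-Lipschitz $T'$, and put $U=\{\x\in\Xcal\mid T'(\x)\ne T(\x)\}$. Call $v$ bad if $\{W\le v\}$ is not PI for $T'$. Then $W(\x)\le v<W(T'(\x))$ for some $\x$, and $\x\in U$ by \eqref{eq:W}.

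For $\x\in U$ let $r(\x)=\norm{T'(\x)-T(\x)}/(4L)$, so that $\Xcal\cap B_{r(\x)}(\x)\subseteq U$. If some $r(\x)>2$, then $U=\Xcal$ and the output is always empty. Otherwise Vitali's lemma gives disjoint balls $B_{r_i}(\p_i)$, with $\p_i\in U$ and $r_i=r(\p_i)$, whose five-fold enlargements cover $U$. By Assumption~\ref{as:samp}, $\sum_i(ar_i)^n\le\mu(U)$.

Let $v_i$ be the infimum of $W$ on $\Xcal\cap B_{5r_i}(\p_i)$. For $\x,\x'$ in this set,
\[
\norm{T'(\x)-T(\x')}\le5Lr_i+4Lr_i+5Lr_i=14Lr_i .
\]
By \eqref{eq:W}, $W(T'(\x))\le v_i+(14Lr_i)^n$. So every bad level lies in one of the intervals $[v_i,v_i+(14Lr_i)^n]$, whose total length is at most $(14L/a)^n\mu(U)$. The method errs only if $v$ is bad and no sample falls in $U$. This has probability at most
\[
\Big(\frac{14L}{a\epsilon_n}\Big)^n\mu(U)\,(1-\mu(U))^M\le\frac1M\Big(\frac{14L}{a\epsilon_n}\Big)^n .
\]

\emph{Lower bound.} Fix an escape $\y_0,\dots,\y_K$ from $\Xcal_0$, and let $\omega=\sum_k\norm{\w_k}^n$. We realize a shortened version of it by a bounded number of $L$-Lipschitz maps, using a covering of Whitney type \cite{stein}. Define the $1$-Lipschitz function
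\[
\rho(\x)=\max_{k<K}\max\{0,\ 8\norm{\w_k}/\gamma-\norm{\x-\y_k}\}
\]
and the set $\Omega=\{\rho>0\}$. Then $\mu(\Omega)\le(8b/\gamma)^n\omega$ and $\norm{\w_k}\le\gamma\rho(\y_k)/8$.

Let $\eta=\gamma/(4L)$ and $\p_0=\y_0$. Given $\p_i\in\Xcal$, put $\rho_i=\rho(\p_i)$, let $j$ be the last index below $K$ with $\norm{\y_j-\p_i}\le\eta\rho_i$, and set $\p_{i+1}=\y_{j+1}$. The indices increase, so the process ends at some $\p_P=\y_K$. By construction,
\begin{equation}\label{eq:sep}
\norm{\p_{i'}-\p_i}>\eta\rho_i\qquad\text{for }i<i'<P .
\end{equation}
Since $\rho(\y_j)\le2\rho_i$, the jump $\bv_i=\p_{i+1}-T(\p_i)$ satisfies
\[
\norm{\bv_i}\le\ell\eta\rho_i+\norm{\w_j}\le\gamma\rho_i/2 .
\]

Consider the balls $B_i=B_{\rho_i/2}(\p_i)\subseteq\Omega$ for $i<P$ with $\rho_i>0$. If $B_{i'}$ meets $B_i$, then
\[
|\rho_i-\rho_{i'}|\le\norm{\p_i-\p_{i'}}\le(\rho_i+\rho_{i'})/2 ,
\]
so $\rho_i/3\le\rho_{i'}\le3\rho_i$. The centers of all balls meeting $B_i$ thus lie in $B_{2\rho_i}(\p_i)$, and by \eqref{eq:sep} they are more than $\eta\rho_i/3$ apart. Comparing volumes, there are at most $N=\lfloor(1+12/\eta)^n\rfloor\le(49L/\gamma)^n$ of them, including $B_i$. We can therefore color the balls greedily with $N$ colors so that balls of one color are disjoint.

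Let $T_0=T$, and for each color $h\in\mathbb{Z}_1^N$ let
\[
T_h(\x)=T(\x)+\sum_{i\text{ of color }h}\max\Big\{0,1-\frac{2\norm{\x-\p_i}}{\rho_i}\Big\}\bv_i .
\]
The finitely many summands are $\gamma$-Lipschitz on $\mathbb{R}^n$ and have disjoint closed supports. So $T_h$ is $L$-Lipschitz, and it equals $T$ outside $\Omega$. For every $i<P$, some $T_h$ sends $\p_i$ to $\p_{i+1}$; when $\rho_i=0$, $T_0$ does. Hence no subset of $\Xcal$ containing $\p_0$ is PI for all of $T_0,\dots,T_N$.

Suppose a $\delta$-sound method succeeds on $T$ with probability at least $\frac12$, and $M\mu(\Omega)\le\frac14$. Use the same sampled states and random numbers for all $N+1$ maps. With probability at least $\frac14$, the method succeeds on $T$ and no sample lies in $\Omega$. Its output is then the same for all the maps, and is wrong for at least one. So $(N+1)\delta\ge\frac14$, contrary to the bound on $\delta$. Therefore success requires $M(8b/\gamma)^n\omega>\frac14$. Taking the infimum over escapes completes the proof.
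\end{proof}

For fixed $\delta$ as in Theorem~\ref{thm:conf}, certainty thus costs the factor $(\epsilon_n/\epsilon_\infty)^n$, up to $\epsilon_\infty^{o(1)}$. Worst-case bounds suggest little room between exact guarantees held with confidence and those held with certainty \cite[Sec.~V]{dietrich}. For PI sets of individual systems, Section~\ref{sec:slow} shows that this factor can be polynomially large.

\subsection{Finitely many inputs}

Consider $\x^+=T_u(\x)$ with $u\in\mathbb{Z}_1^q$, where each $T_u$ satisfies Assumption~\ref{as:lip}. The sampled states satisfy Assumption~\ref{as:samp}, and each is recorded with an independent uniform input. Let $\Ocal_\epsilon$ now be the maximal $\epsilon$-robust controlled invariant set. Call a set certified if one feedback makes it PI for all consistent families of maps.

In Algorithm~\ref{alg:tree}, form one ball $B^+_u$ per input from the samples with that input, taking $B_u^+=\mathbb{R}^n$ if there are none. The first test passes if some $B_u^+$ lies in $\hat\Scal$. The disjointness test passes if all of them miss $\hat\Scal$.

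\begin{corollary}
In this setting, Theorem~\ref{thm:sandwich} and Corollary~\ref{cor:volume} hold with $a/q$ and $qb$ in place of $a$ and $b$.
\end{corollary}
\begin{proof}
In the proof of Lemma~\ref{lem:random}(i), there are now at most $q(ar/2)^{-n}\le M$ pairs of a net point and an input. Each is missed with probability at most $e^{-M(ar)^n/q}\le M^{-2}$. So, with probability at least $1-1/M$, the samples of every input form a $\tau$-net. Lemma~\ref{lem:tree} follows by using a robustly admissible input at $\x\in\Ocal$.

For the outer bound, set $g(\y)=\max_ud(T_u(\y))$, which is $\ell$-Lipschitz. Lemma~\ref{lem:perturb} follows by perturbing the map that the certifying feedback selects at $\x$. Lemma~\ref{lem:witness} is unchanged. Draw arcs from $\z$ to all samples in $B_R(\z)\cup\bigcup_uB_R(T_u(\z))$. The proof of Theorem~\ref{thm:structure} then excludes escapes from $\y_0$ under a feedback attaining the maximum in $g$, so $\y_0\in\Ocal_\epsilon$. Each arc has conditional probability at most $(q+1)(bR)^n\le2(qbR)^n$, which gives Lemma~\ref{lem:random}(ii). The remaining steps are unchanged.
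\end{proof}

\section{Examples}

The following examples are analytical and use uniform sampling on $\Xcal$.

\subsection{Linear benchmark}

The linear example of \cite{strongB} is
\[
\x^+=\begin{bmatrix}0.2200&0.4013\\-0.5364&0.2109\end{bmatrix}\x
\]
on $\Xcal=[-\frac14,1]\times[-1,\frac14]$. Assumption~\ref{as:lip} holds with $\ell=0.7473$ and the bound $L=0.8225$ given there.

The ball $B=B_{1/4}(0)$ is $\epsilon_0$-robust for $\epsilon_0=(1-\ell)/4$. By linearity and convexity, $(1-s)\Ocal_0\oplus sB$ is $s\epsilon_0$-robust for $s\in[0,1]$. So $V(\epsilon)=O(\epsilon)$. Conversely, states near $(0,-0.623)$ with $x_1^+\in[-\frac14,-\frac14+\epsilon)$ map into $B$ but are not in $\Ocal_\epsilon$. They form a strip with area of order $\epsilon$. By Corollary~\ref{cor:volume}, Algorithm~\ref{alg:tree} has volume error $M^{-1/2+o(1)}$ on this system, and no sound method has a better exponent.

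\subsection{Slow linear system}\label{sec:slow}

Let $T(\x)=\lambda\x$ on $[-1,1]^n$, with $0<\lambda<1$, $\ell=1$, $L=2$ and $\Xcal_0=\{0\}$. An escape ends at $\sum_k\lambda^{K-1-k}\w_k$. H\"older's inequality and its equality case give $\epsilon_\infty=1-\lambda$ and
\[
\epsilon_1=1,\qquad\epsilon_n^n=(1-\lambda^{n/(n-1)})^{n-1}\quad(n\ge2).
\]
As $\lambda\to1$ with $\delta$ small and fixed,
\[
\Mdet=(1-\lambda)^{-n+o(1)},\qquad M_\delta=\Theta\big((1-\lambda)^{-(n-1)}\big).
\]
Here certainty costs one full dimension.

This system also shows that the gap $L>\ell$ is needed. If $n=1$ and $L=\lambda$, two samples of opposite sign determine $T$ between them and certify that interval. Then $\Mdet\le2$ for every $\lambda$.

\subsection{Nonlinear systems}

For an integer $k\ge1$, let $T(\x)=(1-\frac12(1-\norm{\x})^k)\x$ on $[-1,1]^n$, with $L>1+k/2$. Then $\Ocal_0=\Xcal$, and $\norm{T(\x)}$ is an increasing function of $\norm{\x}$. For small $\epsilon$, $\Ocal_\epsilon=B_s(0)$, where $s$ is the largest root of $s(1-s)^k=2\epsilon$ in $[0,1]$. So $V(\epsilon)=\Theta(\epsilon^{1/k})$, and the best volume error of a sound method is $M^{-1/(kn)+o(1)}$.

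Finally, take the system of Theorem~\ref{thm:sharp}(i) and fix one $p$. For $i\le\lceil\log_2(2/\epsilon)\rceil$, place one sample in each of the $m^n$ cubes of $Q_i$ that meets $\Xcal$. Then \eqref{eq:graded} holds. So $O(\ln(1/\epsilon))$ well chosen samples certify a PI set containing the origin, whereas Theorem~\ref{thm:det} requires $\epsilon^{-n+o(1)}$ random ones.

\section{Conclusions}

Under a conservative Lipschitz bound and independent, roughly uniform sampling, certifying invariance from $M$ transitions is essentially the same as tolerating disturbances of size $M^{-1/n+o(1)}$. This holds system by system, so the tree algorithm of \cite{strongB} uses random data nearly as well as any sound method can. Accepting a small fixed risk replaces the peak margin by the $n$-norm margin.

The constant in \eqref{eq:low} is large, so that bound is informative only for small margins. We have not determined the optimal dependence of $M_\delta$ on $\delta$, or when its rate can be reached without a correct candidate model. Continuous input sets, trajectory data and stronger prior knowledge are outside the scope of the sample bounds proved here.

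\end{document}
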